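# A Short Consistency Proof for Anomaly Detection with Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A level set of an unknown density can be learned by separating the observations from artificial samples of a reference distribution. Steinwart, Hush and Scovel (2005) showed that the resulting support vector machine (SVM) is universally consistent. Their theorem has three conditions on the regularization parameter, depending on the kernel and on the use of an offset. We prove all cases with one elementary argument, under the weaker condition that $\lambda_n\to0$ and $n\lambda_n\to\infty$. The statistical part of the proof is a single induction based on the parallelogram law. It needs no concentration inequality, covering numbers, ghost sample or Rademacher averages.

**Keywords:** anomaly detection, density levels, SVMs, offset, universal consistency

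## 1. Introduction

An observation is often called anomalous if it falls where the data are sparse. If the data distribution $Q$ has a density $h$ with respect to a known distribution $\mu$, detecting such observations amounts to estimating the set $\{h>\rho\}$ for a given $\rho>0$. This is the density level detection (DLD) problem. Steinwart et al. (2005) showed that it is equivalent to a classification problem (their Theorem 4). They then proved that a weighted SVM, trained to separate samples of $Q$ from samples of $\mu$, is consistent for every $h$ (their Theorem 12 and Corollary 13).

Besides $\lambda_n\to0$, their consistency theorem requires

- $n\lambda_n^2\to\infty$ for the SVM without offset,
- $n\lambda_n^2/\log n\to\infty$ for the SVM with offset, or
- $n\lambda_n^{1+\delta}\to\infty$ for some $\delta>0$, for either SVM with a Gaussian kernel.

The published proof is a sketch. It explains how to adapt the theory of Steinwart (2005), which draws on concentration inequalities, covering numbers and stability.

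Two shorter routes are known. The first is algorithmic stability (see Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2010), which quickly handles the SVM without offset when $n\lambda_n\to\infty$. However, it relies on strong convexity, which fails in the direction of the offset, so it gives only part of the theorem. The second route confines the solution to a ball and then applies symmetrization, the contraction principle and a bound on the Rademacher average of the ball (see e.g. Bartlett and Mendelson, 2002; Bandeira et al., 2026, Chap. 9). Together with a bound on the offset it can be made to cover all cases, again when $n\lambda_n\to\infty$. It is the simplest complete route we know of, and the closest to ours.

We replace this chain of results by one induction, of about the length of the proof of the contraction principle alone. Its first inequality is the two-point comparison that Meir and Zhang (2003) used to prove that principle (see also Ledoux and Talagrand, 1991, Thm. 4.12; Maurer, 2016). The saving comes from keeping the quadratic regularizer inside the supremum and adding a free linear term. Removing a sample then only shifts the linear term in two opposite directions, and the parallelogram law gives the cost of the shift.

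Section 2 compares the relevant risks and reproves the equivalence of DLD and classification. Section 3 proves consistency. Neither uses a result from the papers above.

## 2. The Hinge Risk Controls the Level Set Error

Let $\mu$ and $Q$ be probability measures on a measurable space $X$ with $dQ=h\,d\mu$. We fix $\rho>0$ and put $s:=1/(1+\rho)$, so that $1-s=s\rho$. Let $P$ be the distribution on $X\times\{-1,1\}$ that draws a positive sample from $Q$ with probability $s$, and a negative sample from $\mu$ otherwise. For measurable $g:X\to\mathbb R$, the classification risk and the hinge risk are

$$
\begin{aligned}
\mathcal R_P(g)&:=s\,Q(g\le0)+(1-s)\,\mu(g>0),\\
\mathcal L_P(g)&:=s\,\mathbb E_Q(1-g)_++(1-s)\,\mathbb E_\mu(1+g)_+,
\end{aligned}
$$

where $t_+:=\max\{t,0\}$. The Bayes risk is $\mathcal R_P:=\inf_g\mathcal R_P(g)$, and the level set error is

$$
\mathcal S_P(g):=\mu(E_g),\qquad E_g:=\{g>0\}\,\triangle\,\{h>\rho\}.
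$$

Finally, let $f^*$ equal $1$ on $\{h>\rho\}$ and $-1$ elsewhere.

The following proposition combines the usual formula for the excess risk with an inequality of Zhang (2004). By integrating against $\mu$ we obtain both without conditional probabilities.

**Proposition 1** *For every measurable $g:X\to\mathbb R$,*

$$
\mathcal R_P(g)-\mathcal R_P\;=\;s\int_{E_g}|h-\rho|\,d\mu\;\le\;\mathcal L_P(g)-\mathcal L_P(f^*).
$$

**Proof** We have $\mathcal R_P(g)=s-s\int_{\{g>0\}}(h-\rho)\,d\mu$, and hence $\mathcal R_P(g)-\mathcal R_P(f^*)=s\int_{E_g}|h-\rho|\,d\mu\ge0$. Thus $f^*$ attains the Bayes risk and the equality holds. Since $f^*g\le0$ on $E_g$, we also have

$$
\begin{aligned}
h(1-g)_++\rho(1+g)_+
&=\min\{h,\rho\}\big((1-g)_++(1+g)_+\big)+|h-\rho|\,(1-f^*g)_+\\
&\ge2\min\{h,\rho\}+|h-\rho|\,1_{E_g},
\end{aligned}
$$

with equality for $g=f^*$. Integrating against $s\mu$ gives the inequality. ■

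Theorem 4 of Steinwart et al. (2005) now follows by splitting the integral.

**Corollary 2** *Suppose that $\mu(h=\rho)=0$. A sequence of measurable functions $g_n$ satisfies $\mathcal S_P(g_n)\to0$ if and only if $\mathcal R_P(g_n)\to\mathcal R_P$.*

**Proof** For $t>0$, split $E_g$ according to whether $|h-\rho|\le t$. Proposition 1 yields

$$
\mathcal S_P(g)\le\mu\big(|h-\rho|\le t\big)+\frac{\mathcal R_P(g)-\mathcal R_P}{st},\tag{1}
$$

$$
\mathcal R_P(g)-\mathcal R_P\le st\,\mathcal S_P(g)+s\int_{\{|h-\rho|>t\}}|h-\rho|\,d\mu.\tag{2}
$$

Insert $g_n$ and let $n\to\infty$. Then let $t\to0$ in (1) and $t\to\infty$ in (2). ■

## 3. One Induction Gives Universal Consistency

We first prove the statistical estimate. Routine points of measurability, integrability and existence are collected in Appendix A.

**Lemma 3** *Let $a_1,\dots,a_m$ be independent bounded random vectors in a separable real Hilbert space $F$. Let $\varphi_1,\dots,\varphi_m:\mathbb R\to\mathbb R$ be 1-Lipschitz, and let $\gamma>0$. Put $L_i(\theta):=\varphi_i(\langle a_i,\theta\rangle)$ and*

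$$
Z_m(w):=\sup_{\theta\in F}\Big\{\sum_{i=1}^m\big(\mathbb EL_i(\theta)-L_i(\theta)\big)+2\langle w,\theta\rangle-\gamma\|\theta\|^2\Big\}.
$$

*Then for all $w\in F$,*

$$
\gamma\,\mathbb EZ_m(w)\le\|w\|^2+\sum_{i=1}^m\mathbb E\|a_i\|^2.
$$

**Proof** Completing the square gives $\gamma Z_0(w)=\|w\|^2$. For $m\ge1$ write $a:=a_m$ and $L:=L_m$, and let $u(\theta)$ be the expression in braces in the definition of $Z_{m-1}(w)$. Since $Z_{m-1}(w\pm a)=\sup(u\pm2\langle a,\cdot\rangle)$, all $\theta,\theta'\in F$ satisfy

$$
\begin{aligned}
(u+2L)(\theta)+(u-2L)(\theta')&\le u(\theta)+u(\theta')+2|\langle a,\theta-\theta'\rangle|\\
&\le Z_{m-1}(w+a)+Z_{m-1}(w-a).
\end{aligned}
$$

Let $\mathbb E_a$ denote expectation over $a$ alone. As $u$ does not depend on $a$, we obtain

$$
\begin{aligned}
2\,\mathbb E_aZ_m(w)&=\mathbb E_a\sup\big((u+2\,\mathbb EL)+(u-2L)\big)\\
&\le\sup(u+2\,\mathbb EL)+\mathbb E_a\sup(u-2L)\\
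&\le\mathbb E_a\big[\sup(u+2L)+\sup(u-2L)\big]\\
&\le\mathbb E_a\big[Z_{m-1}(w+a)+Z_{m-1}(w-a)\big].
\end{aligned}
$$

Now integrate over $a_1,\dots,a_{m-1}$. By independence we may apply the induction hypothesis for each fixed $a$, which gives

$$
2\gamma\,\mathbb EZ_m(w)\le\mathbb E\big[\|w+a\|^2+\|w-a\|^2\big]+2\sum_{i<m}\mathbb E\|a_i\|^2=2\|w\|^2+2\sum_{i\le m}\mathbb E\|a_i\|^2.\qquad\blacksquare
$$

Let us now describe the two SVMs. From here on, $X$ is a compact metric space with its Borel $\sigma$-algebra, and $k$ is a *universal* kernel on $X$. This means that $k$ is continuous and its reproducing kernel Hilbert space $H$ is dense in $C(X)$. With $\kappa:=\max_x\sqrt{k(x,x)}$ we have $\|f\|_\infty\le\kappa\|f\|_H$ for $f\in H$.

Given independent samples $x_1,\dots,x_n$ from $Q$ and $x'_1,\dots,x'_{n'}$ from $\mu$, define

$$
\widehat{\mathcal L}(g):=\frac sn\sum_{i=1}^n\big(1-g(x_i)\big)_++\frac{1-s}{n'}\sum_{j=1}^{n'}\big(1+g(x'_j)\big)_+.\tag{3}
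$$

We also allow $n'=\infty$, meaning that the second term is $(1-s)\mathbb E_\mu(1+g)_+$. In either case $\mathbb E\widehat{\mathcal L}(g)=\mathcal L_P(g)$ for fixed $g$. For $\lambda>0$, the *SVM with offset* minimizes

$$
\lambda\|f\|_H^2+\widehat{\mathcal L}(f+b)\tag{4}
$$

over $(f,b)\in H\times\mathbb R$, and the *SVM without offset* minimizes it over $H\times\{0\}$. For either SVM we denote a measurably chosen minimizer by $(\hat f,\hat b)$ and put $\hat g:=\hat f+\hat b$.

**Theorem 4 (Universal consistency)** *Let $K:=1+2\kappa^2$ and $N:=\min\{n,n'\}$. For both SVMs and every $f_0\in H$,*

$$
\mathbb E\,\mathcal R_P(\hat g)-\mathcal R_P\;\le\;\mathcal L_P(f_0)-\mathcal L_P(f^*)+\lambda\big(\|f_0\|_H^2+2\big)+\frac{K^2}{N\lambda}.\tag{5}
$$

*If $\lambda=\lambda_n$ and $n'=n'(n)$ satisfy $\lambda_n\to0$ and $N\lambda_n\to\infty$, then for every $\varepsilon>0$,*

$$
\Pr\big(\mathcal R_P(\hat g)>\mathcal R_P+\varepsilon\big)\to0\qquad(n\to\infty).
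$$

**Proof** We first show that

$$
|\hat b|\le1+\kappa\|\hat f\|_H.\tag{6}
$$

This is trivial without offset. If $\hat b>1+\kappa\|\hat f\|_H$, then lowering $\hat b$ to this value keeps $\hat g\ge1$ on $X$. The first term of (3) stays zero and the second strictly decreases, contradicting minimality. Negative offsets are treated symmetrically.

Let $F:=H\oplus\mathbb R$ and $\gamma:=\lambda/K$. By (6) we have $\hat b^2\le2+2\kappa^2\|\hat f\|_H^2$, and hence

$$
\gamma\|(\hat f,\hat b)\|_F^2\le\lambda\|\hat f\|_H^2+2\lambda.\tag{7}
$$

For $\theta=(f,b)$, a sample $x$ with label $y\in\{-1,1\}$ and weight $c\in\{s/n,(1-s)/n'\}$ contributes $(c-\langle a,\theta\rangle)_+$ to $\widehat{\mathcal L}(f+b)$, where $a:=cy\,(k(\cdot,x),1)$. We have $\|a\|^2\le Kc^2$, and the squared weights sum to $s^2/n+(1-s)^2/n'\le1/N$. Lemma 3 with $w=0$ therefore shows that

$$
Z:=\sup_{(f,b)\in F}\Big\{\mathcal L_P(f+b)-\widehat{\mathcal L}(f+b)-\gamma\|(f,b)\|_F^2\Big\}
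\quad\text{satisfies}\quad
\mathbb EZ\le\frac{K^2}{N\lambda}.
$$

(For $n'=\infty$ the $\mu$-terms cancel, and only the positive samples occur.) By (7) and the minimality of $(\hat f,\hat b)$,

$$
\mathcal L_P(\hat g)\le\widehat{\mathcal L}(\hat g)+\lambda\|\hat f\|_H^2+2\lambda+Z\le\widehat{\mathcal L}(f_0)+\lambda\|f_0\|_H^2+2\lambda+Z.\tag{8}
$$

Taking expectations and applying Proposition 1 gives (5).

Finally, let $P_X:=sQ+(1-s)\mu$. Since the hinge loss is 1-Lipschitz,

$$
\mathcal L_P(f_0)-\mathcal L_P(f^*)\le\|f_0-f^*\|_{L_1(P_X)}.
$$

The right side can be made arbitrarily small, because $H$ is dense in $C(X)$, and $C(X)$ is dense in $L_1$ of any finite Borel measure on $X$. Letting $n\to\infty$ in (5) and then taking the infimum over $f_0$, we see that the nonnegative variable $\mathcal R_P(\hat g)-\mathcal R_P$ tends to zero in mean. By Markov's inequality it tends to zero in probability. ■

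We can now return to the level set itself.

**Corollary 5** *If $\mu(h=\rho)=0$, $\lambda_n\to0$ and $N\lambda_n\to\infty$, then both SVMs satisfy $\mathcal S_P(\hat g)\to0$ in mean and in probability.*

**Proof** Take expectations in (1) with $g=\hat g$. Let $n\to\infty$ and then $t\to0$. ■

**Remark 6** *Since eventually $\lambda_n\le1$, each of the three conditions listed in the introduction implies $n\lambda_n\to\infty$. Thus Theorem 4 with $n'=n$ contains every case of Theorem 12 of Steinwart et al. (2005). (The sign "$\le$" in the event displayed there is a misprint for "$>$".) Corollary 5 with $n'\in\{n,\infty\}$ contains their Corollary 13, for which $\mu(h=\rho)=0$ is a standing assumption.*

## 4. Discussion

The proof consists of a pointwise comparison of losses, a bound on the offset, one induction and the density of $H$. It compares with the earlier arguments as follows.

- Unlike the original proof, it treats all kernels and both SVMs at once. It needs no property of the Gaussian kernel beyond universality. The two samples need not be paired, so their sizes are arbitrary.
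- Unlike the stability argument, it covers the offset. It never compares two minimizers, so it does not matter that the offset can fail to be unique. For the SVM without offset alone, the two arguments are of similar length.
- Compared with the Rademacher route, it keeps the offset bound and one induction. It drops the restriction to a ball, the symmetrization lemma with its second sample and random signs, and the separate estimate of a Rademacher average. What remains of the last two is the inequality $\sup\mathbb E\le\mathbb E\sup$ for a single sample, and the parallelogram law.

Besides the two-point comparison, several ingredients have precedents. Bounds like (6) are standard for SVMs with offset (see e.g. Chen et al., 2004; Steinwart, 2005). Blanchard et al. (2008) study the regularizer as a penalty that dominates the estimation error. Induction with a quadratic potential is the simplest case of Burkholder's method, whose use in learning is described by Foster et al. (2017). Our contribution is their combination in the proof of Lemma 3, and the resulting short proof of the whole theorem. The argument does not give exponential tail bounds, which consistency does not require.

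## Appendix A. Measurability and Existence

In Lemma 3, each supremum is that of a function continuous in $\theta$. It can therefore be taken over a countable dense subset of $F$, and is jointly measurable in $w,a_1,\dots,a_m$. Each of these functions differs from $-\gamma\|\theta\|^2$ by at most $C(1+\|\theta\|)$, with a nonrandom $C$ that is uniform for bounded $w$. Hence all suprema in the proof are bounded random variables, and Fubini's theorem applies.

Continuity of $k$ makes the map $x\mapsto k(\cdot,x)$ continuous from $X$ to $H$. Its image is compact and spans a dense subspace. Thus $H$ is separable, and the vectors $a$ in the proof of Theorem 4 are measurable and bounded.

The objective (4) is convex and continuous. Its sublevel sets are bounded, since

$$
\widehat{\mathcal L}(f+b)\ge\min\{s,1-s\}\,\big(|b|-\kappa\|f\|_H\big)_+.
$$

They are therefore weakly compact, and a minimizer exists.

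Finally, the measurable choice of a minimizer is only a convenience. Let $U$ be the right side of (8) minus $\mathcal L_P(f^*)$. Then $U$ is measurable, its mean is at most the right side of (5), and $0\le\mathcal R_P(\hat g)-\mathcal R_P\le U$ for every minimizer. Hence the results hold for an arbitrary choice, with outer expectations and probabilities.
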